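# Branch-and-Bound Tree Sizes for Sampled Wasserstein Joint Chance Constraints with Ordering Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an individual Wasserstein chance constraint with right-hand side (RHS) uncertainty, sorting the samples yields ordering inequalities that make the big-M formulation easy for branch-and-bound. We determine how much of this benefit survives for a joint constraint with $m\ge2$ rows. We fix $m$, the risk level and a sufficiently small radius, draw $N$ independent samples from a density bounded above and below on a box, and minimize a positive linear cost of the loads. With high probability, the smallest tree that proves optimality has $\exp(\Theta(N^{(m-1)/(m+1)}))$ leaves with the ordering inequalities, and $\exp(\Theta(N))$ leaves without them.

The lower bounds allow arbitrary split disjunctions. They persist when all mixing and path inequalities, and the convex hull of each single-sample disjunction, are added at the root. An explicit variable-branching rule attains the upper bound. For a small optimality gap $\varepsilon$, the logarithm of the tree size has order $\min\{\varepsilon^{-1/2},N^{1/(m+1)}\}^{m-1}$, up to an additive $O(\ln N)$. Finally, $mN$ additional continuous variables reduce the tree to $(N+1)^m$ leaves on every data set.

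## 1. Introduction

A fleet of heating, ventilation, and air conditioning (HVAC) units can be scheduled to consume local photovoltaic (PV) generation. When the generation is known only through $N$ samples, the operator can protect the schedule with a distributionally robust chance constraint (DRCC) over a Wasserstein ball. The resulting mixed-integer linear program (MILP) has one binary variable per sample.

Zhang and Dong (2021) strengthen this MILP for a single load. They sort the samples, drop the binary variables of the small ones, and require the remaining variables to be monotone in the sorted order (their Theorem 1 and Proposition 2). Only linearly many assignments of these variables remain. They leave the extension to joint chance constraints for future work. Such constraints arise when each of $m$ zones must absorb its own generation.

With $m$ zones, the samples are only partially ordered. The ordering inequalities remain valid for comparable pairs, and we ask how small they can make a branch-and-bound tree.

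### 1.1. Relevant Literature

Exact big-M formulations of Wasserstein chance constraints are due to Xie (2021) and Chen et al. (2024). For joint constraints with RHS uncertainty, Ho-Nguyen et al. (2022) add a cardinality constraint, quantile-based coefficients, and mixing and path inequalities. Later work covers adjustable risks (Zhang 2023) and contextual information (Yang et al. 2026). The limited scalability of exact formulations also motivates recent approximation methods (Wang et al. 2026). We know of no earlier bounds that determine the tree size of these formulations.

For classical chance constraints, precedence inequalities between comparable scenarios go back to Ruszczyński (2002), and Lv et al. (2024) use such relations in branching. Luedtke et al. (2010) order auxiliary variables separately in each row.

Exponential lower bounds for trees with general split disjunctions are proved by Dadush and Tiwari (2020), Dey and Shah (2022), and Dey et al. (2023). Gläser and Pfetsch (2023) give subexponential lower bounds for compact pure integer programs. Like Dey and Shah, we use the fact that a leaf contains the averages of its integer points.

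A random $m$-dimensional order on $N$ points has width $\Theta(N^{(m-1)/m})$ (Brightwell 1992). Hence $\exp(\Omega(N^{(m-1)/m}))$ binary vectors satisfy the ordering inequalities. The optimal tree turns out to have a smaller exponent, because the linear relaxation discards most of these vectors early.

### 1.2. Summary of Main Contributions

We fix $m\ge2$, the risk level and the radius. The first two contributions hold with high probability under Assumption 1, which requires independent samples from a density bounded above and below on a box, and a radius that is not too large. Write
$$\kappa(\varepsilon)=\min\{\varepsilon^{-1/2},\,N^{1/(m+1)}\},\qquad \kappa(0)=N^{1/(m+1)}.$$

1. We show that excluding one load vector that violates the DRCC by at most a small $\varepsilon$ takes $\exp(\Omega(\kappa(\varepsilon)^{m-1}))$ leaves (Theorem 1). This holds for arbitrary splits, with the ordering inequalities and all inequalities of Ho-Nguyen et al. (2022) present. If the vector stays away from the smallest feasible load of each zone, every valid implication between two sample indicators may be added as well.

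2. We construct a variable-branching tree with $(N+1)^{m+1}\exp(O(\kappa(\varepsilon)^{m-1}))$ leaves that excludes all load vectors with violation above $\varepsilon$ (Theorem 2). It uses only the ordering inequalities and does not depend on the objective. The two theorems determine the order of the exponent for optimization (Corollary 1).

3. We give a formulation with the same binary variables and $O(mN)$ additional constraints for which $(N+1)^m$ leaves exclude every infeasible load vector, on every data set (Proposition 1).

Section 2 presents the formulations. Sections 3 and 4 give the lower and upper bounds. Section 5 applies them to load control, and Section 6 concludes.

## 2. Model Formulation

### 2.1. The Joint DRCC

Let $y\in[0,1]^m$ be the vector of zone loads and let $\xi^1,\dots,\xi^N\in[0,1]^m$ be the samples of PV generation. Given $\alpha\in(0,1)$ and $\delta>0$, we require $\mathbb P(\xi\le y)\ge1-\alpha$ for every distribution on $\mathbb R^m$ within 1-Wasserstein distance $\delta$ of the empirical distribution. The ground metric is any $\ell_p$ norm. Define
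$$g_n(y)=\min_i\,(y_i-\xi^n_i),\qquad d_n(y)=\max\{g_n(y),0\}.$$
By Xie (2021) and Chen et al. (2024), as restated in Ho-Nguyen et al. (2022, Section 2), the DRCC is equivalent to
$$G(y):=\max_{0\le t\le1}\Big\{\frac1N\sum_{n=1}^N\min\{t,d_n(y)\}-(1-\alpha)t\Big\}\ge\delta. \tag{1}$$
We call $y\in[0,1]^m$ *feasible* if (1) holds, and we call $\delta-G(y)$ its *deficit*. The function $G$ is nondecreasing and 1-Lipschitz in the maximum norm.

Let $k=\lfloor\alpha N\rfloor$, and let $q_i$ be the $(k+1)$-th largest of $\xi_i^1,\dots,\xi_i^N$. For $y\le\mathbf 1$, the maximum in (1) is attained at the $(k+1)$-th smallest $d_n(y)$, which we denote by $t(y)$. At least $k+1$ samples have $g_n(y)\le y_i-q_i$. Therefore
$$G(y)>0\quad\Longrightarrow\quad G(y)/\alpha\le t(y)\le \min_i\,(y_i-q_i). \tag{2}$$

### 2.2. MILP Formulations

The big-M formulation with ordering inequalities is as follows.

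**MILP-O:** $y\in[0,1]^m$, $h\in\{0,1\}^N$, and
$$\sum_{n}a_n-(1-\alpha)Nt\ge N\delta, \tag{3a}$$
$$0\le a_n\le t\le1,\qquad a_n\le h_n,\qquad a_n\le y_i-\xi_i^n+1-h_n\quad\text{for all } n,i, \tag{3b}$$
$$h_n\le h_{n'}\quad\text{whenever }\xi^n\ge\xi^{n'}. \tag{3c}$$

Every solution has $a_n\le\min\{t,d_n(y)\}$, so its load is feasible. Conversely, every feasible $y$ has the *canonical solution* in which $t=t(y)$, $a_n=\min\{t,d_n(y)\}$, and $h_n=1$ exactly when $\xi^n\le y$. For $m=1$, constraints (3c) are the ordering inequalities of Zhang and Dong (2021).

We prove the lower bound for a stronger formulation. Call $\ell\in\mathbb R^m$ *admissible* if $q\le\ell\le y$ for every feasible $y$. By (2), $q$ is admissible. Write $\vee$ for the componentwise maximum.

**MILP-S($\ell$)** adds three families of constraints to MILP-O.

- **(S1)** $h_n\le h_{n'}$ whenever $\xi^n\vee\ell\ge\xi^{n'}$, and $h_n=1$ whenever $\xi^n\le\ell$.
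- **(S2)** All linear inequalities valid for the set $K$ of points $(y,t,a,h)$ with $\ell\le y\le\mathbf 1$, $h\in\{0,1\}^N$, and
$$\sum_n(1-h_n)\le k,\qquad 0\le a_n\le t\le\min_i(y_i-q_i),\qquad a_n\le g_n(y)\ \text{ if }h_n=1.$$
- **(S3)** For each $n$, all linear inequalities valid for
$$K_n=\{(y,t,a_n,h_n):\ \ell\le y\le\mathbf 1,\ h_n\in\{0,1\},\ 0\le a_n\le t\le1,\ a_n\le h_ng_n(y)\}.$$

Canonical solutions satisfy all three families, so MILP-S($\ell$) is exact.

**Remark 1.** Substitute $z_n=1-h_n$ and $r_n=t-a_n$. Then the cardinality, quantile, mixing and path inequalities of Ho-Nguyen et al. (2022) are valid for $K$, so they belong to (S2). Family (S3) contains the rows (3b) with their best big-M coefficients. For $m=1$, the fixings in (S1) leave at most $k$ binary variables, as in Zhang and Dong (2021).

For the largest admissible $\ell$, family (S1) contains every inequality $h_n\le h_{n'}$ that all canonical solutions satisfy. Indeed, suppose $\xi^{n'}_i>\max\{\xi^n_i,\ell_i\}$. The load with $y_i=\max\{\xi^n_i,\ell_i\}$ and all other entries equal to one is feasible, and it has $h_n=1$ and $h_{n'}=0$.

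### 2.3. Trees and Sampling Model

A *tree* branches on splits "$\pi^\top h\le\pi_0$ or $\pi^\top h\ge\pi_0+1$" with arbitrary integer $\pi$ and $\pi_0$. The relaxation of a node is the linear relaxation of the formulation together with the branching constraints above the node. No cuts are added below the root. A tree *excludes* $y$ if no leaf relaxation contains a point with load $y$.

Let $\bar G$ be defined as in (1), with the expectation in place of the sample average.

**Assumption 1.** The parameters $m\ge2$, $\alpha$ and $\delta$ are fixed. The samples are independent, with a fixed density that is supported on a box $\Xi\subseteq[0,1]^m$ and lies between $f_->0$ and $f_+<\infty$ on $\Xi$. The upper corner $\bar\xi$ of $\Xi$ satisfies $\bar G(\bar\xi)>\delta$.

The last condition holds for all sufficiently small $\delta$. It says that matching the largest possible generation in every zone is strictly feasible.

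"With high probability" means with probability tending to one as $N\to\infty$. Constants may depend on the data in Assumption 1 and on the margin $\rho$ introduced below, but not on $N$ or $\varepsilon$. A *grid point* is a point of $[0,1]^m$ whose entries are multiples of $1/N$.

If $X$ counts the samples in a fixed set of probability $p$, then $\mathbb Ee^X\le e^{2Np}$ and $\mathbb Ee^{-X}\le e^{-Np/2}$. Hence, for $s\ge0$,
$$\mathbb P(X\ge2Np+s)\le e^{-s},\qquad \mathbb P(X\le Np/2-s)\le e^{-s}. \tag{4}$$
Shrinking a box to one with grid corners loses volume at most $2m/N$. A union bound over such boxes shows that, with high probability,
$$\text{every box }Q\subseteq\Xi\text{ contains at least }\tfrac12f_-N\operatorname{vol}(Q)-O(\ln N)\text{ samples.} \tag{5}$$

## 3. Lower Bound under General Disjunctions

The exponent comes from the following balance. Take a slab of width $w$ just below one entry of $y$, and cut it into $L^m$ cells. Setting $h_n=0$ for the samples in the slab lowers the left side of (3a) by order $Nw^2$. Leaving one layer of incomparable cells fractional raises it by order $Nw/L$. These amounts balance when $w\approx1/L$, and the cells then contain samples as long as $L^{m+1}\lesssim N$.

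We need two lemmas. The first is the standard entropy argument behind Chang's inequality (see Impagliazzo et al. 2014).

**Lemma 1.** If $T$ convex sets cover $\{0,1\}^s$ and $\ln T\le s/4$, then one of them contains a point $z\in[0,1]^s$ with $\sum_jz_j(1-z_j)\ge s/8$.

*Proof.* One of the sets contains a family of at least $2^s/T$ binary points. It also contains their centroid $z$. Let $H$ be the binary entropy function in nats. Subadditivity of entropy and $H(x)\le\ln2-2(x-\frac12)^2$ give
$$s\ln2-\ln T\le\sum_jH(z_j)\le s\ln2-2\sum_j(z_j-\tfrac12)^2.$$
Thus $\sum_jz_j(1-z_j)=s/4-\sum_j(z_j-\frac12)^2\ge s/8$. ∎

**Lemma 2.** Under Assumption 1, fix a sufficiently small $r\in(0,1)$. With high probability, every admissible $\ell$ satisfies $\ell\le\bar\xi-3r\mathbf 1$, and every $y\in[0,1]^m$ with deficit in $(0,\delta/2]$ satisfies $t(y)\ge4r$ and $y_i<\bar\xi_i-3r$ for some $i$.

*Proof.* Take $r$ with $8\alpha r\le\delta$ and $\bar G(\bar\xi-3r\mathbf 1)>\delta$. The law of large numbers, applied at the maximizing $t$, gives $G(\bar\xi-3r\mathbf 1)>\delta$ with high probability. By (2), this point is then nonnegative and hence feasible. The claims follow from (2) and the monotonicity of $G$. ∎

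**Theorem 1.** Under Assumption 1, for every $\rho>0$ there are $c,\varepsilon_0>0$ such that the following holds with high probability. Let $\ell$ be admissible, let $\varepsilon\le\varepsilon_0$, and let $y\in[0,1]^m$ satisfy
$$y\ge\ell+\rho\mathbf 1,\qquad 0<\delta-G(y)\le\varepsilon .$$

(i) Every tree that excludes $y$ from MILP-S($\ell$) has at least $\exp(c\,\kappa(\varepsilon)^{m-1})$ leaves.

(ii) If the ordering inequalities in (3c) and (S1) are removed, every such tree has at least $\exp(cN)$ leaves.

For $\ell=q$ and $\rho=\delta/(2\alpha)$, the condition $y\ge\ell+\rho\mathbf 1$ is automatic.

*Proof.* We take $\varepsilon_0\le\delta/2$, so the last sentence follows from (2). Fix $r\le\rho/4$ as in Lemma 2, and set
$$\gamma=\frac{f_-r^m}{64m},\qquad\beta=\frac{\gamma}{20f_+}.$$
Choose $c_1\in(0,1]$ with $c_1^2\le\gamma\beta/2$ and $16c_1^{m+1}\le f_-r^{m-1}\beta$.

*Step 1: Incomparable groups of samples.* Let $L$ be an integer with $1\le L\le c_1N^{1/(m+1)}$, and put $w=\beta/L$. For large $N$ we have $1/N\le w\le r/2$. Consider a grid point $b$ such that
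$$B=(b_1-w,\,b_1]\times\prod_{i\ge2}(b_i-r,\,b_i]\subseteq\Xi .$$
Cut each side of $B$ into $L$ equal half-open intervals. This gives cells indexed by $\{1,\dots,L\}^m$. Fix a largest family of cells with a common index sum, and call it the *layer*. It has $s_0\ge L^{m-1}/m$ cells, and points in different cells of the layer are incomparable.

The expected number of samples in a cell is at least
$$\mu=f_-r^{m-1}\beta N/L^{m+1}\ge16 .$$
Call a cell of the layer *heavy* if it contains at least $\mu/4$ samples. If fewer than $s_0/2$ cells are heavy, then some $s'=\lceil s_0/2\rceil$ cells of the layer together contain fewer than $s'\mu/4$ samples. By (4), this has probability at most $2^{s_0}e^{-s_0\mu/8}\le e^{-s_0\mu/16}$. Again by (4), the slab $|\xi_1-b_1|\le w$ contains more than $5f_+Nw$ samples with probability at most $e^{-f_+Nw}$.

Both $s_0\mu$ and $Nw$ are $\Omega(N/L^2)=\Omega(N^{1/3})$. There are polynomially many choices of $L$, of $b$, and of the coordinate that plays the role of the first. So with high probability, neither failure occurs for any choice.

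*Step 2: Placing the box.* By Lemma 2, we have $t:=t(y)\ge4r$, and we may assume $y_1<\bar\xi_1-3r$. Let $L=\lfloor c_1\kappa(\varepsilon)\rfloor$. If $\varepsilon_0\le c_1^2$ and $N$ is large, then $L\ge1$, and so $L\ge c_1\kappa(\varepsilon)/2$.

Choose a grid point with $b_1\in(y_1-1/N,\,y_1]$ and $b_i\in(\ell_i+r,\,\ell_i+2r]$ for $i\ge2$. Every $\xi\in B$ then satisfies
$$\ell<\xi\le\bar\xi,\qquad 0\le y_1-\xi_1\le2w,\qquad y_i-\xi_i\ge2r\quad(i\ge2). \tag{6}$$
Since $\ell\ge q$, we have $B\subseteq\Xi$.

Number the heavy cells $1,\dots,s$, where $s\ge s_0/2$. Write $n\succeq n'$ if $\xi^n\vee\ell\ge\xi^{n'}$; this relation is transitive. Partition the samples into three sets:

- $A$ contains the samples in heavy cells.
- $Z_0$ contains the samples $n\notin A$ such that $g_n(y)<0$ or $n\succeq n'$ for some $n'\in A$.
- $Z_1$ contains the rest.

If $n\in A\cup Z_0$ and $g_n(y)\ge0$, then $b_1-w<\xi^n_1\le y_1$, by (6). Thus every $n\in A\cup Z_0$ has $d_n(y)\le2w<t$. The definition of $t(y)$ and the slab count give
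$$|A\cup Z_0|\le k,\qquad\sum_{n\in A\cup Z_0}d_n(y)\le10f_+Nw^2. \tag{7}$$

*Step 3: A cube of fractional points.* Keep $y$ and $t$ fixed. For $z\in[0,1]^s$, define
$$(h_n,a_n)=\begin{cases}(0,\,0),&n\in Z_0,\\ (z_j,\ rz_j(1-z_j)),&n\text{ in heavy cell }j,\\ (1,\ \min\{t,d_n(y)\}),&n\in Z_1.\end{cases}$$
We check that this point satisfies (S1)–(S3), and hence (3b) and (3c).

For (S1), samples with $\xi^n\le\ell$ lie in $Z_1$. Now let $n\succeq n'$. If $n'\in Z_1$, there is nothing to check. If $n'\in A$, then $n$ lies in $Z_0$ or in the same cell as $n'$.

If $n'\in Z_0$, we show that $n\in Z_0$. When $g_{n'}(y)<0$, we also have $g_n(y)<0$, because $y\ge\ell$. Otherwise $n\succeq n'\succeq n''$ for some $n''\in A$, so $n\in A\cup Z_0$. If $n$ were in $A$, then (6) would give $\xi^n\ge\xi^{n'}\ge\xi^{n''}$. All three samples would lie in one heavy cell, which contradicts $n'\notin A$.

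For (S2), round each $z_j$ to a random bit $\hat z_j$ with mean $z_j$. For $n$ in cell $j$, set $\hat h_n=\hat z_j$ and $\hat a_n=rz_j(1-\hat z_j)$, and leave all other entries unchanged. By (2), (6) and (7), the rounded point always lies in $K$. Its mean is our point.

For (S3), the point lies in $K_n$ when $n\notin A$. For $n$ in cell $j$, the vector $(y,t,a_n,h_n)$ equals
$$z_j\,\big(y+r(1-z_j)e_1,\ t,\ r(1-z_j),\ 1\big)+(1-z_j)\,\big(y-rz_je_1,\ t,\ 0,\ 0\big).$$
Both points lie in $K_n$, by (6) and $\ell_1+r\le y_1\le1-r$.

*Step 4: Constraint (3a).* Suppose that a tree has $T$ leaves, with $\ln T\le s/4$. The map $z\mapsto h$ is affine and sends binary vectors to binary vectors. So the branching constraints of the leaves define $T$ convex sets that cover $\{0,1\}^s$. Take the point $z$ given by Lemma 1. It satisfies the branching constraints of some leaf, and
$$\sum_{n\in A}a_n\ge r\cdot\frac\mu4\cdot\frac s8\ge\frac{r\mu s_0}{64}\ge\frac{\gamma\beta N}{L^2}.$$
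By (7), the left side of (3a) is at least
$$NG(y)-\frac{10f_+\beta^2N}{L^2}+\frac{\gamma\beta N}{L^2}=NG(y)+\frac{\gamma\beta N}{2L^2}\ge NG(y)+N\varepsilon\ge N\delta .$$
Here we used $L^2\varepsilon\le c_1^2\le\gamma\beta/2$. The tree therefore does not exclude $y$. A tree that does must have $\ln T>s/4\ge L^{m-1}/(8m)$, which proves (i).

*Step 5: No ordering inequalities.* Place $B$ as in Step 2, but with $w=r/32$. Let $A$ contain all samples in $B$, so that $s=|A|=\Omega(N)$ by (5). Give each of them its own coordinate $z_j$. Let $Z_0=\{n:g_n(y)<0\}$, and let $Z_1$ be the rest.

The checks of (S2), (S3) and the fixings are unchanged. If $\ln T\le s/4$, Lemma 1 gives a point at which the left side of (3a) is at least $NG(y)-2ws+rs/8=NG(y)+rs/16$. This is at least $N\delta$ if $\varepsilon_0$ is small enough, which proves (ii). ∎

## 4. Matching Upper Bound under Variable Branching

We now use only MILP-O. The next lemma gives the pruning rule.

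**Lemma 3.** Let $(y,t,a,h)$ satisfy (3a) and (3b), with $y\in[0,1]^m$. Suppose that $h_n=0$ on a set $Z_0$ and $h_n=1$ outside $Z_0\cup U$. Then
$$N(\delta-G(y))\le|U|-\delta\sum_{n\in Z_0}d_n(y). \tag{8}$$

*Proof.* From (3a) and $a_n\le t$ we get $t\ge\delta$. Since $t\le1$ and $d_n\le1$, it follows that $\min\{t,d_n\}\ge\delta d_n$. Thus $a_n-\min\{t,d_n\}$ is at most $-\delta d_n$ on $Z_0$, at most $1$ on $U$, and at most $0$ elsewhere. Summing over $n$ and using (3a) and (1) gives (8). ∎

For a grid point $b$, define
$$\Lambda_n(b)=\sum_{n':\ \xi^{n'}\ge\xi^n}d_{n'}(b).$$
If $y\ge b$, then setting $h_n=0$ makes the sum in (8) at least $\Lambda_n(b)$. The following lemma shows that when this prunes nothing, some sample has many undecided samples on both sides of it. Querying such a central element is a classical way to search an ordered set (Linial and Saks 1985).

**Lemma 4.** Under Assumption 1, there are $c_0>0$ and $C_0\ge1$ such that the following holds with high probability. Let $b\le\bar\xi$ be a grid point. Let $U$ be a set of $\eta N$ samples, where $\eta\ge C_0N^{-2/(m+1)}$, such that
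$$\xi^n\le b+\tfrac1N\mathbf 1\quad\text{and}\quad\delta\Lambda_n(b)<|U|\qquad\text{for all }n\in U.$$
Then some sample of $U$ has at least $c_0N\eta^{(m+1)/2}$ samples of $U$ above it in the componentwise order, and at least that many below it.

*Proof.* See Appendix A. ∎

**Theorem 2.** Under Assumption 1, there is a constant $C$ such that the following holds with high probability. For every $\varepsilon\in[0,1]$, some tree with at most
$$(N+1)^{m+1}\exp\big(C\kappa(\varepsilon)^{m-1}\big)$$
leaves excludes from MILP-O all loads with deficit greater than $\varepsilon$. The tree branches only on single variables $h_n$.

*Proof.* At each node, let $Z_0$ and $Z_1$ be the samples whose variables are forced to zero and to one by the branching decisions and (3c). Let $U$ be the set of remaining, undecided samples. We branch only on members of $U$, in three stages.

*Stage 1.* For $i=1,\dots,m$, scan the samples in nonincreasing order of $\xi_i^n$. Skip the members of $Z_0$, and stop at a member of $Z_1$. At an undecided sample, branch. The child with $h_n=1$ stops the scan, and the child with $h_n=0$ continues it. This produces at most $(N+1)^m$ nodes.

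If some scan never stops, then $U=\emptyset$. By (8), the node contains only feasible loads, and we make it a leaf.

Otherwise, let $n_i$ be the sample at which scan $i$ stops. Round $\xi_i^{n_i}$ down to a multiple $b_i$ of $1/N$. Since $h_{n_i}=1$, constraints (3b) force $y\ge b$ at this node. Also, $b\le\bar\xi$, and every undecided sample satisfies $\xi^n\le b+\frac1N\mathbf 1$.

*Stage 2.* While $\eta=|U|/N$ exceeds $\max\{\varepsilon,C_0N^{-2/(m+1)}\}$, take one of two steps.

(a) If some $n\in U$ has $\delta\Lambda_n(b)\ge|U|$, branch on $h_n$. By (3c) and (8), the child with $h_n=0$ contains only feasible loads, and we make it a leaf. Continue with the other child.

(b) Otherwise, branch on the sample given by Lemma 4. In each child, $\eta$ drops by at least $c_0\eta^{(m+1)/2}$. Continue with both children.

*Stage 3.* If $\eta\le\varepsilon$, then all loads at the node have deficit at most $\varepsilon$ by (8), and we make it a leaf. Otherwise, branch until $U=\emptyset$. In the latter case $\varepsilon<C_0N^{-2/(m+1)}$, so the number of further levels is at most
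$$C_0N^{(m-1)/(m+1)}=O(\kappa(\varepsilon)^{m-1}).$$

It remains to count the leaves. By convexity, each step (b) increases $\eta^{-(m-1)/2}$ by at least $c_0(m-1)/2$. During Stage 2 this quantity never decreases and is at most $\kappa(\varepsilon)^{m-1}$. So every path contains at most $D=O(\kappa(\varepsilon)^{m-1})$ branchings from step (b) and Stage 3 together.

Below a node produced by Stage 1, there are thus at most $2^D$ leaves other than those created in step (a). The path to each of them contains at most $N$ steps (a). The total is at most $(N+1)^m(N+1)2^D$. ∎

## 5. Consequences for Load Control

### 5.1. Trees That Prove Optimality

We consider two cost models, both subject to the DRCC.

- In the *continuous model*, we minimize $\omega^\top y$ over $y\in[0,1]^m$, where $\omega>0$ and $\sum_i\omega_i=1$.
- In the *ON/OFF model*, each zone has $N_{\rm HVAC}$ units of equal power, so $y_i=\sum_ju_{ij}/N_{\rm HVAC}$ with binary $u_{ij}$. We minimize $\sum_{i,j}\omega_{ij}u_{ij}$, where $\omega_{ij}>0$. Splits may involve both $u$ and $h$.

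Let OPT be the optimal value. Let $T_\varepsilon$ be the smallest number of leaves in a tree whose leaf relaxations all have value at least $\mathrm{OPT}-\varepsilon$.

**Corollary 1.** Under Assumption 1, fix $\rho>0$. Consider MILP-O, or MILP-S($q$), or MILP-S($\ell$) for any admissible $\ell$ such that some optimal load satisfies $y^*\ge\ell+2\rho\mathbf 1$. There are $c,C,\varepsilon_1>0$ such that the following hold with high probability.

(i) In the continuous model, for all $\varepsilon\in[0,\varepsilon_1]$,
$$c\,\kappa(\varepsilon)^{m-1}\le\ln T_\varepsilon\le C\big(\kappa(\varepsilon)^{m-1}+\ln N\big).$$
In particular, $\ln T_0=\Theta(N^{(m-1)/(m+1)})$. Without the ordering inequalities, $\ln T_\varepsilon=\Theta(N)$.

(ii) In the ON/OFF model with $N_{\rm HVAC}\ge1/\varepsilon_1$,
$$c\,\kappa(1/N_{\rm HVAC})^{m-1}\le\ln T_0\le C\big(N^{(m-1)/(m+1)}+\ln N_{\rm HVAC}\big).$$
The two sides have the same order when $N^{2/(m+1)}\le N_{\rm HVAC}\le N$.

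*Proof.* See Appendix B. ∎

**Remark 2.** The condition on $y^*$ says that no zone operates near its own lower bound. It can hold even for the largest admissible $\ell$. For example, take the continuous model with equal costs and uniform samples on $[0,1]^m$. Then
$$\bar G(y)=\int_0^1\Big(\prod_i(y_i-s)_+-(1-\alpha)\Big)_+ds .$$
By the inequality of arithmetic and geometric means, the population problem has a unique optimum $\sigma\mathbf 1$, and $\sigma<1$. Moreover, $\bar G(\sigma-3\rho,1,\dots,1)>\delta$ for some $\rho>0$. Since $G\to\bar G$ uniformly in probability, with high probability we have $\ell\le(\sigma-3\rho)\mathbf 1$ and $y^*\ge(\sigma-\rho)\mathbf 1$.

### 5.2. A Formulation with Polynomial-Size Trees

The points used in Theorem 1 have $h_n<1$ for samples that the load does cover. We can prevent this by combining information from $m$ samples at once.

Let $(i,1),\dots,(i,N)$ list the samples in the order of scan $i$. Add to MILP-O continuous variables $v_{in}\in[0,1]$ and the constraints
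$$v_{i,(i,1)}\le\dots\le v_{i,(i,N)},\qquad h_n\le v_{in},\qquad h_n\ge\sum_{i=1}^mv_{in}-(m-1). \tag{9}$$
The first two families follow the row-wise construction of Luedtke et al. (2010). The third forces $h_n=1$ once all rows of sample $n$ are covered.

**Proposition 1.** For every data set in $[0,1]^m$, MILP-O with (9) is exact. Moreover, a tree that branches only on single variables $h_n$ and has at most $(N+1)^m$ leaves excludes all infeasible loads.

*Proof.* A canonical solution satisfies (9) when $v_{in}$ is the indicator of $\xi_i^n\le y_i$. So the formulation is exact.

Now run Stage 1 of the proof of Theorem 2. If some scan never stops, all $h_n$ are zero. Otherwise, every sample $n\notin Z_0$ comes no earlier than $n_i$ in scan $i$. Hence $v_{in}\ge v_{in_i}\ge h_{n_i}=1$ for all $i$, and (9) forces $h_n=1$. In both cases Lemma 3 applies with $U=\emptyset$. ∎

## 6. Conclusions

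We determined how far the ordering inequalities of Zhang and Dong (2021) can reduce branch-and-bound trees for joint Wasserstein chance constraints. Under Assumption 1, in the continuous model, they lower the logarithm of the optimal tree size from order $N$ to order $N^{(m-1)/(m+1)}$. General disjunctions, mixing and path inequalities, and single-sample convex hulls do not improve this order. Row-wise ordering with a linking inequality makes the tree polynomial for fixed $m$.

The results are asymptotic, with fixed $m$, $\alpha$ and $\delta$, and they do not predict running times for moderate $N$. The lower bound does not cover cuts generated below the root. Nor does it cover cuts derived from the objective or from (3a), beyond those in MILP-S($\ell$). The effect of such cuts, and of a radius that shrinks with $N$, remains open.

## Appendix A. Proof of Lemma 4

For $n\in U$, write $x^n=b-\xi^n\in[-1/N,1]^m$. This change of variables reverses the order, which does not affect the claim. Note that $\eta N\ge N^{1/3}$, and that there are only polynomially many pairs $(b,\eta)$.

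*Step 1: Location of $U$.* Let $n\in U$ have $x=x^n>0$. The box $[\xi^n,\ \xi^n+x/2]$ lies in $\Xi$. Every sample $n'$ in it satisfies $\xi^{n'}\ge\xi^n$ and $d_{n'}(b)\ge\frac12\min_ix_i$. By (5),
$$\frac{\eta N}{\delta}>\Lambda_n(b)\ge\frac{\min_ix_i}{2}\Big(2^{-m-1}f_-N\prod_ix_i-O(\ln N)\Big).$$
So there is a constant $C_1$ such that
$$\big(\min_ix_i\big)\prod_ix_i\le C_1\eta . \tag{10}$$

Let $\theta\in(0,1)$ be a constant to be fixed in Step 5. The samples of $U$ with $\min_ix^n_i\le\theta\eta$ lie in $m$ slabs of width $\theta\eta+1/N$. By (4) and a union bound over $(b,\eta)$, with high probability their number is at most
$$2mf_+\theta\eta N+O(\ln N). \tag{11}$$

*Step 2: Dyadic boxes.* For $j\in\mathbb Z_{\ge0}^m$, let $Q_j=\prod_i(2^{-j_i-1},2^{-j_i}]$. Let $V_j$ be its volume and $w_j$ its shortest side. Let $J$ be the set of $j$ such that $V_jw_j\le C_1\eta$ and $2^{-j_i}>\theta\eta$ for all $i$. By (10), every $x^n$ not counted in (11) lies in some $Q_j$ with $j\in J$. Also,
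$$|J|\le\Big(1+\log_2\frac1{\theta\eta}\Big)^m. \tag{12}$$

Put $s_j=V_j^{1/2}\eta^{-1/4}$. We claim that $\sum_{j\in J}s_j\le C_2$ for a constant $C_2$ independent of $\theta$.

By symmetry, it suffices to sum over the boxes whose first side is a shortest one. Write $V_j=w_jp$, where $p=\prod_{i\ge2}2^{-j_i-1}$. Then $V_j^2=V_jw_jp\le C_1\eta p$, so $s_j\le(C_1p)^{1/4}$. For fixed $j_2,\dots,j_m$, the values $s_j$ belong to a geometric sequence with ratio $2^{-1/2}$. Their sum is therefore at most $4(C_1p)^{1/4}$. The sum of $p^{1/4}$ over all $j_2,\dots,j_m$ is finite, which proves the claim.

Cut $Q_j$ into $L_j^m$ equal half-open cells, where $L_j=\lceil s_j/(\theta\sqrt\eta)\rceil$. The claim, (12) and $m\ge2$ give
$$\sum_{j\in J}\frac{V_j}{L_j}\le C_2\theta\eta,\qquad W:=\sum_{j\in J}L_j^{m-1}\le C_3\,\eta^{-(m-1)/2}, \tag{13}$$
where $C_3$ depends on $\theta$.

*Step 3: Samples near monotone surfaces.* We use a grid argument of the kind used to bound the width of random orders (cf. Brightwell 1992). A *diagonal* of $Q_j$ is a maximal set of cells whose indices differ by multiples of $\mathbf 1$. There are at most $mL_j^{m-1}$ diagonals.

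The *rim* of a down-closed set of cells consists of its highest cell on each diagonal that it meets. The rim of an up-closed set is defined in the same way with the lowest cells. A rim has volume at most $mV_j/L_j$.

There are at most $4^{L_j^{m-1}}$ down-closed sets. Indeed, each of the $L_j^{m-2}$ two-dimensional slices of such a set is described by a monotone lattice path of length $2L_j$. The same bound holds for up-closed sets.

Apply (4) and a union bound over all rims and all $(b,\eta,j)$. With high probability, every rim in $Q_j$ contains at most
$$2mf_+NV_j/L_j+2L_j^{m-1}+O(\ln N) \tag{14}$$
of the points $b-\xi^n$. This event does not depend on $U$.

*Step 4: Low and high cells.* Let $\lambda=N\eta^{(m+1)/2}/(8mC_3)$. Call a cell of $Q_j$ *low* if fewer than $\lambda$ samples of $U$ lie in the cells of $Q_j$ whose indices are all strictly smaller. The low cells form a down-closed set.

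On each diagonal, the low cells other than the highest one together contain fewer than $\lambda$ samples of $U$. So the number of samples of $U$ in low cells of $Q_j$ is at most (14) plus $\lambda mL_j^{m-1}$. Define *high* cells symmetrically. The same bound applies to them.

*Step 5: Counting.* By (11)–(14), the number of samples of $U$ that lie in one of the slabs, in a low cell, or in a high cell is at most
$$2mf_+(1+2C_2)\theta\eta N+4W+O\big((\ln N)^{m+1}\big)+2m\lambda W.$$
Choose $\theta$ so that the first term is at most $\eta N/4$. Then choose $C_0\ge1$ with $C_0^{(m+1)/2}\ge32C_3$, so that the second term is at most $\eta N/8$. The third term is at most $\eta N/8$ for large $N$. The fourth is at most $\eta N/4$, by (13).

The total is less than $|U|$. Hence some sample of $U$ lies in a cell that is neither low nor high. It has at least $\lambda$ samples of $U$ on each side, which proves the lemma with $c_0=1/(8mC_3)$. ∎

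## Appendix B. Proof of Corollary 1

By (2), every optimal load satisfies $y^*\ge q+(\delta/\alpha)\mathbf 1$. After decreasing $\rho$, the condition on $y^*$ therefore holds for $\ell=q$. Lower bounds for MILP-S($q$) carry over to MILP-O, and upper bounds for MILP-O carry over to every MILP-S($\ell$).

*(i) Lower bounds.* Let $\kappa=\kappa(\varepsilon)$ and $y=y^*-2\kappa^{-2}\mathbf 1$. For small $\varepsilon_1$ and large $N$, we have $y\ge\ell+\rho\mathbf 1$ and $2\kappa^{-2}\le\varepsilon_0$. Since $\kappa^{-2}\ge\varepsilon$, the cost of $y$ is below $\mathrm{OPT}-\varepsilon$. So $y$ is infeasible, and the tree must exclude it. Its deficit is at most $2\kappa^{-2}$, and $\kappa(2\kappa^{-2})=\kappa/\sqrt2$. Theorem 1 gives both lower bounds.

*(i) Upper bounds.* Let $y$ have deficit in $(0,\delta/2]$. By Lemma 2 and (2), we have $t(y)\ge4r$ and $y\ge q+4r\mathbf 1$, and we may assume $y_1<\bar\xi_1-3r$. The box
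$$[y_1-r,\,y_1]\times\prod_{i\ge2}[q_i+r,\,q_i+2r]$$
lies in $\Xi$. By (5), it contains at least $c_2N$ samples, for a constant $c_2\in(0,1]$.

Raising $y_1$ by $\varepsilon\le r$ raises $d_n$ by $\varepsilon$ for each of these samples, to a value of at most $2r<t(y)$. No other $d_n$ decreases. Evaluating (1) at $t(y)$ gives $G(y+\varepsilon e_1)\ge G(y)+c_2\varepsilon$.

For small $\varepsilon_1$, every load with deficit at most $c_2\varepsilon$ therefore costs at least $\mathrm{OPT}-\varepsilon$. Now apply Theorem 2 with $c_2\varepsilon$ in place of $\varepsilon$. Without the ordering inequalities, branching on all of $h$ gives $2^N$ leaves, and this suffices by Lemma 3.

*(ii) Lower bound.* Switch off one running unit in an optimal schedule with load $y^*$. The new schedule is cheaper, so its load is infeasible, with deficit at most $1/N_{\rm HVAC}$. For small $\varepsilon_1$, this load is at least $\ell+\rho\mathbf 1$. Substituting the new schedule for $u$ turns each split in $(u,h)$ into a split in $h$. The resulting tree must exclude the load, so Theorem 1 applies.

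*(ii) Upper bound.* First branch on the number of running units in each zone, which gives $(N_{\rm HVAC}+1)^m$ nodes. Attach to each the tree of Theorem 2 with $\varepsilon=0$. At every nonempty leaf, the load is fixed and feasible. Among the fractional schedules with the given integer counts, a cheapest one is binary. So the value of the leaf is at least OPT. ∎
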